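# Cut Dimension Characterizes the Extrapolation of Nonlinear Models under Correlation Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Ma showed that additive regression models extrapolate when feature marginals are preserved but feature correlations change. They asked whether richer models, and classifiers, do the same. We determine which architectures have this property when each feature may be embedded arbitrarily. An architecture extrapolates under well-conditioned correlation shift, uniformly in the dimension, if and only if its *cut dimension* is finite. This is the largest VC dimension of a matrix obtained from a single classifier by splitting its features into two groups. It is finite for deep networks of bounded size, factorization machines and attention pooling.

The positive result does not need Gaussian data. If the features carry independent noise, it suffices that additive regression extrapolates from a product measure to both domains, which is only a second-moment condition. For ReLU networks with $s$ hidden units on Gaussian or light-tailed noisy data, source error $\epsilon$ implies target error at most $e^{O(s)}\epsilon^{\alpha}$. The exponent $\alpha>0$ depends on neither the network nor the dimension, and the factor $e^{O(s)}$ is necessary.

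## 1 Introduction

A deployed model often meets familiar feature values in unfamiliar combinations. With many features, even a mild change in their correlations makes the training and test distributions nearly singular, so guarantees based on density ratios become vacuous.

Dong and Ma [2023] proved that additive models $\sum_i f_i(x_i)$, with arbitrary $f_i$, survive such shifts in squared loss, for discrete and for Gaussian features. Their argument compares two quadratic forms on a linear space of functions. It does not apply once the sum is thresholded or passed through a hidden layer. They left open whether more general models extrapolate, whether classifiers do, and when the $\mathcal H\Delta\mathcal H$-distance of a concrete nonlinear class is small. We study the question behind all three:

> *For which architectures does agreement on the source force agreement on the target under correlation shift, however many features there are and however each one is embedded?*

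The usual VC dimension cannot answer this, because arbitrary embeddings make it infinite. Instead, fix **one** classifier and split its features into two groups. The classifier becomes a binary matrix, with rows indexed by one group and columns by the other. We call the largest VC dimension of such a matrix the *cut dimension*. We prove that an architecture extrapolates exactly when its cut dimension is finite (Theorem 3.6). The positive side has three parts.

- **General features (Theorem 3.1).** Suppose the features carry independent noise, and Dong and Ma's error ratio for *additive regression* is bounded from a product measure to each domain. Then every architecture of finite cut dimension extrapolates. This covers Ising models with bounded interactions, equal means and correlation matrices of bounded norm.
- **Gaussian features (Theorem 3.3).** For any number of blocks of any dimension, the target error is at most a constant times a power of the source error. The $\mathcal H\Delta\mathcal H$-distance is controlled by the *operator norm* of the covariance shift.
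- **Deep ReLU networks (Theorem 3.4).** Here the power does not depend on the size, depth or weights of the network. No margin or smoothness is assumed.

The guarantees are uniform in the features and their embeddings, but they deteriorate with the size of the network that combines the embeddings. Section 4 shows that this is unavoidable.

The main technique is a steering argument. We sample the features in random order and track the conditional probability that two classifiers disagree. Correlation adds a drift to this process. The vector causing the drift can have norm of order $\sqrt d$. When the cut dimension is bounded, a push of dimension-free norm offsets it, and this push changes the sampling law by only a bounded $\chi^2$-divergence.

## 2 Problem Setup

The input is $x=(x_1,\dots,x_d)\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where the $\mathcal X_i$ are standard Borel spaces. All sets and functions are measurable. The source distribution is $P$ and the target is $Q$. We identify a classifier with its positive set, so $A\triangle B$ is the set where $A$ and $B$ disagree.

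A class $\mathcal H$ **extrapolates** over a family of pairs $(P,Q)$ if for every $\delta>0$ there is $\epsilon>0$ such that
$$P(A\triangle B)<\epsilon\quad\Longrightarrow\quad Q(A\triangle B)<\delta$$
for every pair in the family and all $A,B\in\mathcal H$ on the corresponding space. Our families contain pairs of all dimensions. If $B$ is the ground truth, the two probabilities are the source and target errors of $A$.

**Cut dimension.** For $K\subseteq[d]$, the *sections of $A$ across $K$* are the sets
$$A_z=\{y\in\mathcal X_{K^c}:(z,y)\in A\},\qquad z\in\mathcal X_K.$$
Define
$$\operatorname{cdim}(A)=\max_{K\subseteq[d]}\operatorname{VCdim}\{A_z:z\in\mathcal X_K\},\qquad \operatorname{cdim}(\mathcal H)=\sup_{A\in\mathcal H}\operatorname{cdim}(A).$$
If $A$ and $B$ have cut dimension at most $D$, where $D\ge1$, then $\operatorname{cdim}(A\triangle B)\le10D$ (Lemma B.1). We therefore state most bounds for a single set.

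An **architecture** is a class of classifiers closed under re-embedding. That is, if it contains $A\subseteq\mathcal Y_1\times\dots\times\mathcal Y_n$, then it contains $\{x:(\phi_j(x_{\sigma(j)}))_{j\le n}\in A\}$ for all $\sigma:[n]\to[d]$ and all $\phi_j:\mathcal X_{\sigma(j)}\to\mathcal Y_j$. Re-embedding does not increase the cut dimension.

The main example fixes a head $T\subseteq\mathbb R^m$ and consists of all sets
$$\Big\{x:\sum_i\phi_i(x_i)\in T\Big\},\qquad \phi_i:\mathcal X_i\to\mathbb R^m\text{ arbitrary}.$$
The sections across a cut are preimages of translates of $T$ under one map. So the cut dimension is at most the VC dimension of these translates. This is $O(m(m+t))$ if membership in $T$ is decided by $t$ arithmetic operations and comparisons [Goldberg and Jerrum, 1995]. It remains bounded in terms of $m$ and $t$ if exponentials are allowed [Karpinski and Macintyre, 1997]. This covers fixed-size ReLU and sigmoid networks on embedded features, factorization machines of bounded rank, and attention pooling with a fixed query.

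**Regular distributions.** Fix a product measure $\mu=\bigotimes_i\mu_i$, typically the product of the common marginals of $P$ and $Q$. Let $H$ be the Hilbert space of tuples $v=(v_i)$ of centered functions $v_i\in L^2(\mu_i)$, with $\langle u,v\rangle=\sum_i\mathbb E_{\mu_i}[u_iv_i]$. We identify $v$ with the function $\sum_iv_i(x_i)$, so $|v|^2=\mathbb E_\mu v^2$. We write $\|v\|_\infty=\max_i\|v_i\|_{L^\infty}$.

For $\eta\in(0,1/2]$, a distribution $P$ is **$\eta$-noisy** if
$$P=\mathbb E_\xi\bigotimes_i(1+\xi_i)\mu_i\quad\text{for a random }\xi\in H\text{ with }\eta\le1+\xi_i\le1/\eta.\tag{1}$$
In words, the features are independent noisy readings of an arbitrary latent variable.

Let $\mathcal F_{\rm add}$ be the class of additive functions with square-integrable summands. Dong and Ma's error ratio is
$$\tau(P,Q,\mathcal F_{\rm add})=\sup_{f\in\mathcal F_{\rm add}}\frac{\mathbb E_Qf^2}{\mathbb E_Pf^2}.$$
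For $\kappa\ge1$, we call $P$ **$(\eta,\kappa)$-regular** if it is $\eta$-noisy and $\tau(\mu,P,\mathcal F_{\rm add})\le\kappa$. For binary features with marginals $\mu_i$, this ratio is the top eigenvalue of the correlation matrix. We call $P$ **strongly** $(\eta,\kappa)$-regular if in addition
$$\log\mathbb E_Pe^{v}\le\kappa(1+|v|^2)\quad\text{for all }v\in H\text{ with }\|v\|_\infty\le1.\tag{2}$$

**Gaussian pairs.** Here $x_i\in\mathbb R^{d_i}$, $P=\mathcal N(0,\Sigma_P)$ and $Q=\mathcal N(0,\Sigma_Q)$. Both covariances are nonsingular and have identity diagonal blocks. The size of the shift is
$$\Gamma=\frac{\|\Sigma_P-\Sigma_Q\|_{\rm op}}{\lambda},\qquad\lambda=\min\{\lambda_{\min}(\Sigma_P),\lambda_{\min}(\Sigma_Q)\}.$$

**Additional notations.** The letter $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural, $\gamma$ is the standard Gaussian measure, and $D\ge1$ throughout.

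## 3 Main Results

Sections 3.1 and 3.2 treat arbitrary sets of bounded cut dimension. Section 3.3 sharpens the bounds for ReLU networks, and Section 3.4 gives the characterization.

### 3.1 Features with General Distributions

**Theorem 3.1.** *Let $P$ and $Q$ be $(\eta,\kappa)$-regular with respect to the same product measure, and let $\operatorname{cdim}(A)\le D$.*

*(a) For every $\delta>0$ there is $\epsilon>0$, depending only on $\delta,D,\kappa,\eta$, such that $P(A)<\epsilon$ implies $Q(A)<\delta$.*

*(b) If $P$ and $Q$ are strongly $(\eta,\kappa)$-regular, then*
$$Q(A)\le2P(A)^\alpha,\qquad\alpha=(2\kappa D)^{-C/\eta^2}.$$

Error ratios are submultiplicative: $\tau(\mu,Q,\mathcal F_{\rm add})\le\tau(\mu,P,\mathcal F_{\rm add})\,\tau(P,Q,\mathcal F_{\rm add})$. Hence, starting from a regular source, **every architecture of finite cut dimension extrapolates to every noisy target to which additive regression extrapolates.** Apart from noise, part (a) constrains only the pairwise marginals.

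Standard graphical models are already noisy in the sense of (1).

**Proposition 3.2.** *Let $P(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i)$ on $\{\pm1\}^d$, with $J$ symmetric and $|h_i|+\sum_{j\ne i}|J_{ij}|\le\beta$ for all $i$. Then $P$ is $\eta$-noisy with respect to the product of its marginals, for some $\eta=\eta(\beta)>0$.*

Theorem 3.1(a) therefore applies to any two such models with equal means whose correlation matrices have norm at most $\kappa$. Their interaction graphs may be unrelated. The proposition is proved in Appendix A.2.

**Proof sketch of Theorem 3.1.** Replacing $\xi$ by $t\xi$ in (1) gives a path $P_t$ from $\mu$ to $P$. We compare nearby points of this path.

Because of the noise, a random $\eta$-fraction of the coordinates of $P_t$ can be regarded as fresh samples from $\mu$. We obtain a nearby $P_{t'}$ by biasing half of these coordinates by a small multiple $\zeta$ of $\xi$. Reveal the biased coordinates in random order, and let $B$ be the current section of $A$. The drift of $\mu(B)$ is proportional to $\langle\zeta,v^B\rangle$, where $v^B$ is the additive part of $\mathbf 1_B$.

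The sections form a VC class. We deduce that, up to a small error and for all sections simultaneously, $|\langle\zeta,v^B\rangle|$ is at most $\langle u,v^B\rangle$ for some $u=u(B)$ of dimension-free norm $R$. Adding $u$ to the bias prevents the probability of $A$ from falling. The resulting likelihood ratio has second moment at most $e^{2R^2}$, so
$$P_t(A)\le\delta+e^{R^2}P_{t'}(A)^{1/2}.$$
We pass from $Q$ to $\mu$ to $P$ in $O(\eta^{-2})$ such steps. The full proof is in Appendix A.1.

### 3.2 Features with Gaussian Distributions

Correlated Gaussians do not satisfy (1), so they need a separate argument.

**Theorem 3.3.** *For every Gaussian pair and every $A$ with $\operatorname{cdim}(A)\le D$,*
$$|P(A)-Q(A)|\le C\sqrt D\,\Gamma\qquad\text{and}\qquad Q(A)\le e\,P(A)^\alpha,\quad\alpha=e^{-C\sqrt D\,\Gamma}.$$

In particular, every class with $\operatorname{cdim}(\mathcal H)\le D$ satisfies
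$$d_{\mathcal H\Delta\mathcal H}(P,Q)=2\sup_{A,B\in\mathcal H}|P(A\triangle B)-Q(A\triangle B)|\le C\sqrt D\,\Gamma.$$
By contrast, for any fixed $\Gamma>0$ the total variation distance can tend to one as the dimension grows.

**Proof sketch of Theorem 3.3.** Interpolate the covariances linearly, and let $p(t)$ be the probability of $A$. The marginals do not move, so $p'(t)$ involves only products of distinct features. It is therefore an average, over random cuts, of correlations between $A$ and a bilinear form. Chaining over the sections gives $|p'|\le C\sqrt D\,\Gamma\,p\log(e/p)$, which we integrate. See Appendix A.3.

### 3.3 Deep ReLU Networks

A *ReLU network of size $s$* is a function
$$f=v^{(0)}+\sum_{j\le s}w_ja_j,\qquad a_j=\operatorname{ReLU}\Big(v^{(j)}+\sum_{l<j}w_{jl}a_l\Big),$$
where $v^{(0)},\dots,v^{(s)}$ are arbitrary additive functions of $x$. This includes every multilayer network with $s$ hidden units on top of arbitrary feature embeddings. Additive models are the case $s=0$.

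An *additive tree* is a binary decision tree in which each node tests $v(x)\ge0$ for its own additive function $v$.

**Theorem 3.4.** *Let $A$ be the set accepted by an additive tree of depth $s\ge1$. Then*
$$Q(A)\le e^{s}P(A)^\alpha,$$
*with $\alpha=e^{-C\Gamma}$ for a Gaussian pair, and $\alpha=e^{-C\kappa/\eta^2}$ for a pair that is strongly $(\eta,\kappa)$-regular with respect to the same product measure.*

**Corollary 3.5.** *In either setting, all ReLU networks $f,g$ of size $s$ satisfy*
$$Q\big(\{f\ge0\}\triangle\{g\ge0\}\big)\le e^{2s+2}\,P\big(\{f\ge0\}\triangle\{g\ge0\}\big)^\alpha,$$
$$\mathbb E_Q\min\{(f-g)^2,1\}\le e^{2s+2}\big(\mathbb E_P\min\{(f-g)^2,1\}\big)^\alpha.$$

*Proof.* Once the signs of the earlier units are known, the input of the next unit is an additive function. So the disagreement set and the sets $\{(f-g)^2>t\}$ are accepted by additive trees of depth $2s+2$. Theorem 3.4 gives the first bound. For the second, integrate over $t\in[0,1]$ and apply Jensen's inequality. ∎

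**Proof sketch of Theorem 3.4.** Across a cut, each node compares a number held by one side with a number held by the other. Repeated bisection settles this comparison in a geometric number of rounds. This partitions $A$ into rectangles with entropy $O(s+\log(1/p))$, where $p$ is the probability of $A$. Summing over rectangles bounds $|p'|$ by a multiple of $p(s+\log(1/p))$. The depth enters additively, so it does not affect the exponent. See Appendix A.4.

### 3.4 A Characterization of Extrapolation

Let $P_n$ and $Q_n$ be the laws of two jointly Gaussian standard vectors $x_1,x_2\in\mathbb R^n$ with cross-covariance $0$ and $\frac12I$, respectively. This is a Gaussian pair with $\Gamma=1$.

**Theorem 3.6.** *For an architecture $\mathcal H$, the following are equivalent.*

1. *$\operatorname{cdim}(\mathcal H)<\infty$.*
2. *For all $\eta,\kappa,\Gamma_0$, the architecture extrapolates over all pairs that are $(\eta,\kappa)$-regular with respect to a common product measure, and over all Gaussian pairs with $\Gamma\le\Gamma_0$.*
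3. *The architecture extrapolates over $\{(P_n,Q_n):n\ge1\}$.*

*Proof.* Theorems 3.1 and 3.3, with Lemma B.1, show that (1) implies (2). Statement (3) is a special case of (2). Proposition 4.1 below shows that (3) fails when (1) does. ∎

## 4 Lower Bounds

An architecture of infinite cut dimension contains two classifiers that almost always agree on the source and almost always disagree on the target.

**Proposition 4.1.** *Let $A_n=\{(x_1,x_2):\langle\operatorname{sgn}x_1,\operatorname{sgn}x_2\rangle\ge n/6\}$, with signs taken coordinatewise. Then*
$$P_n(A_n)\le e^{-n/72},\qquad Q_n(A_n)\ge1-e^{-n/72}.$$
*Every architecture of infinite cut dimension contains both $A_n$ and the empty classifier, for all $n$. Moreover, $A_n=\{f\ge0\}$ for a ReLU network $f$ of size $n$.*

Consequently, for any fixed $\alpha>0$, the prefactor in the Gaussian classification bound of Corollary 3.5 must be exponential in $s$.

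None of the distributional assumptions in Theorem 3.1 can be dropped either.

**Proposition 4.2.** *The following hold already for binary features with uniform marginals and sets of cut dimension at most $2$.*

*(a) Theorem 3.1(a) fails if the noise assumption is removed from either $P$ or $Q$.*

*(b) It fails if the bound on $\tau$ is removed from either $P$ or $Q$.*

*(c) Without (2), no dimension-free bound $Q(A)\le c\,P(A)^\alpha$ with $\alpha>0$ holds.*

Both propositions are proved in Appendix A.5.

## 5 Related Works

The closest work is Dong and Ma [2023], which supplies the setting and the ratio $\tau$. For additive regression with pairwise Gaussian features, dimension-free bounds also follow from Guo and Zhang [2019]. For product sets, Gaussian comparison inequalities are due to Chen, Dafnis and Paouris [2015].

Ben-David et al. [2010] bound the target error through the $\mathcal H\Delta\mathcal H$-distance, and Hanneke and Kpotufe [2019] do so through transfer exponents. We bound quantities of both kinds for concrete classes. Kalavasis, Zadik and Zampetakis [2024] prove transfer inequalities for low-degree polynomials. Their Euclidean bounds involve density ratios with respect to a log-concave reference measure. Simchowitz, Gupta and Zhang [2023] treat bilinear regression on two embedded features. To our knowledge, no earlier result gives dimension-free extrapolation for deep networks under correlation shift, or characterizes the architectures that admit it.

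Several ingredients come from other areas.

- The VC dimension of a matrix governs one-way communication under product distributions [Kremer, Nisan and Ron, 1999]. The set $A_n$ is a Gap-Hamming set, and Bourneuf, Kiladjian and Thomassé [2026] prove that all completions of the Gap-Hamming matrix have unbounded VC dimension.
- Bounding correlations one rectangle at a time follows Girish, Raz and Tal [2021]; see also Girish et al. [2023]. Integrating low-order Fourier bounds along a path appears in Raz and Tal [2019] and Agrawal [2020].
- Treating noisy coordinates as a source of true randomness is standard in pseudorandomness [Forbes and Kelley, 2018].
- The steering argument is in the spirit of sequential coupling [Marton, 1986] and of low gradient complexity [Eldan, 2018].
- Proposition 3.2 uses a standard zero-freeness induction [Scott and Sokal, 2005].

## 6 Conclusions

Extrapolation under correlation shift does not depend on additivity. It depends on how complex a single model looks across a partition of its features. For noisy data, the second-moment condition that controls additive regression already controls every architecture of finite cut dimension.

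The characterization is qualitative, and we do not claim that the rates are optimal. Two questions remain.

1. Our proof of Theorem 3.1(a) bounds $1/\epsilon$ by a tower of exponentials of height $O(\eta^{-2})$. What is the true rate under second moments alone?
2. Can the exponent in Theorem 3.3 be made inverse polynomial in $D$, as it is in Theorem 3.1(b)?

## References

- R. Agrawal. Coin theorems and the Fourier expansion. *Chicago J. Theoret. Comput. Sci.*, 2020.
- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
- R. Bourneuf, A. Kiladjian, S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023. arXiv:2211.11719.
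- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.
- U. Girish, R. Raz, A. Tal. Quantum versus randomized communication complexity, with efficient players. *ITCS*, 2021.
- U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Z. Guo, C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897, 2019.
- S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
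- A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- R. Raz, A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.
- A. Scott, A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.
- M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*, 2023.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Missing Proofs

### A.1 Proof of Theorem 3.1

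Fix $A$ with $\operatorname{cdim}(A)\le D$. For $B\subseteq\mathcal X_{K^c}$, define $v^B\in H$ by
$$v^B_i(y_i)=\mu(B\mid y_i)-\mu(B)\quad(i\notin K),\qquad v^B_i=0\quad(i\in K).$$
This is the orthogonal projection of $\mathbf 1_B$ onto $H$. Hence $|v^B|\le1$, and
$$\langle u,v^B\rangle=\mathbb E_{y\sim\mu}\Big[\mathbf 1_B(y)\sum_{i\notin K}u_i(y_i)\Big]\qquad(u\in H).\tag{3}$$

Let $\mathcal U=\{u\in H:\|u\|_\infty\le1/4\}$, a closed, convex, symmetric set. In the next two lemmas, $\zeta$ is a random element of $\mathcal U$ satisfying
$$\mathbb E\langle\zeta,v\rangle^2\le\kappa|v|^2\qquad(v\in H).\tag{4}$$
Where stated, we also assume
$$\log\mathbb Ee^{\langle\zeta,v\rangle}\le\kappa(1+|v|^2)\qquad(\|v\|_\infty\le1).\tag{5}$$

The first lemma says that nearby sections have similar drifts. Since $\zeta$ has only a second-moment bound, we chain on the other side of the cut, where the coordinates are independent.

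**Lemma A.1.** *For every $K$ and $\varepsilon\in(0,1]$,*
$$\mathbb E\sup\,\langle\zeta,v^B-v^{B'}\rangle\le C\sqrt\kappa\,D\,\varepsilon^{1/6},$$
*where the supremum is over sections $B,B'$ across $K$ with $\mu(B\triangle B')\le\varepsilon$.*

*Proof.* By separability of $H$ and monotone convergence, it suffices to consider a finite list of pairs. Let $(A_{z(\zeta)},A_{z'(\zeta)})$ be the first maximizing pair. For $y\in\mathcal X_{K^c}$ put
$$h_y(\zeta)=\mathbf 1_A(z(\zeta),y)-\mathbf 1_A(z'(\zeta),y).$$
Let $\mathcal G$ be the finite class consisting of these functions and $0$, with norm $\|h\|=(\mathbb Eh(\zeta)^2)^{1/2}\le1$. By Fubini's theorem, $\mathbb E_{y\sim\mu}\|h_y\|^2\le\varepsilon$.

The sets $\{z:(z,y)\in A\}$ are the sections across $K^c$, so they have VC dimension at most $D$. Apply Lemma B.1(a) to the laws of $z(\zeta)$ and of $z'(\zeta)$. It follows that the packing number of $\mathcal G$ at scale $r\le2$ is at most $(C/r)^{4D}$.

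For a bounded function $h$, define
$$Z_h(y)=\sum_{i\notin K}\mathbb E_\zeta[h(\zeta)\zeta_i(y_i)].$$
By (3), the expectation that we must bound equals $\mathbb E_{y\sim\mu}Z_{h_y}(y)$.

For fixed $h$, the summands of $Z_h$ are independent, centered and bounded by $\|h\|$. Their total variance is at most $|\mathbb E[h(\zeta)\zeta]|^2$, which is at most $\kappa\|h\|^2$ by (4) and Cauchy–Schwarz. Since $Z_h$ is linear in $h$, Lemma B.3(a) gives
$$\|Z_h-Z_{h'}\|_{\psi_1}\le C\sqrt\kappa\,\|h-h'\|.$$
For $r\le1$ let $W_r=\max\{|Z_h|:h\in\mathcal G,\ \|h\|\le r\}$. Lemma B.3(b) gives
$$\|W_r\|_{L^2(\mu)}\le C\sqrt\kappa\,D\int_0^{2r}\log(C/a)\,da\le C\sqrt\kappa\,D\sqrt r.$$
Split according to whether $\|h_y\|\le r$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb E_yZ_{h_y}(y)\le\mathbb EW_r+\|W_1\|_{L^2}\,\mu(\|h_y\|>r)^{1/2}\le C\sqrt\kappa\,D\big(\sqrt r+\sqrt\varepsilon/r\big).$$
Take $r=\varepsilon^{1/3}$. ∎

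For $R\ge1$ define
$$\Phi_R(v)=\sup\{\langle u,v\rangle:u\in\mathcal U,\ |u|\le R\},\qquad e_K(\zeta)=\sup_B\big(|\langle\zeta,v^B\rangle|-\Phi_R(v^B)\big)_+,$$
where $B$ ranges over the sections across $K$. Thus $e_K$ is the drift that a push of norm $R$ cannot offset.

**Lemma A.2.** *For $\delta\in(0,1/2]$ there is $R=R(\delta,\kappa,D)\ge1$ such that $\mathbb Ee_K(\zeta)\le\delta$ for every $K$. Under (5), one can take $R^2\le C\kappa^2D\log(2\kappa D/\delta)$.*

*Proof.* **A single vector.** Fix $v\in H$ with $|v|\le1$, and put
$$Y_v=(|\langle\zeta,v\rangle|-\Phi_R(v))_+.$$
For $t\ge0$ let $u(t)$ be the metric projection of $tv$ onto $\mathcal U$. It is continuous in $t$, and $|u(t)|\le t$. Since $\pm\zeta\in\mathcal U$, the projection inequality gives
$$t\,\langle v,\pm\zeta-u(t)\rangle\le\pm\langle\zeta,u(t)\rangle-|u(t)|^2.$$
If $|u(t)|<R$ for all $t$, then dividing by $t$ and letting $t\to\infty$ shows that $Y_v=0$. Otherwise $u=u(t)$ has norm exactly $R$ for some $t\ge R$, and
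$$Y_v\le\frac{(|\langle\zeta,u\rangle|-R^2)_+}{R}.$$
The vector $u$ does not depend on $\zeta$. From $(a-R^2)_+\le a^2/(4R^2)$ and (4) we get
$$\mathbb EY_v\le\frac{\kappa}{4R}.\tag{6}$$
Under (5), the inequality $a_+\le2\kappa e^{a/(2\kappa)}$ gives instead
$$\mathbb EY_v\le4\kappa\exp\Big(\kappa-\frac{R^2}{4\kappa}\Big).\tag{7}$$

**All sections.** Choose $\varepsilon$ so that the bound in Lemma A.1 equals $\delta/3$. By Lemma B.1(a), the sections across $K$ can be split into at most $N=(2\kappa D/\delta)^{CD}$ groups of diameter at most $\varepsilon$ in the pseudometric $\mu(B\triangle B')$. These groups do not depend on $R$.

In group $j$, choose $B_j$ so that $\Phi_R(v^{B_j})$ is within $\delta/3$ of its infimum over the group. Every $B$ in that group then satisfies
$$|\langle\zeta,v^B\rangle|-\Phi_R(v^B)\le|\langle\zeta,v^B-v^{B_j}\rangle|+Y_{v^{B_j}}+\delta/3.$$
Therefore
$$\mathbb Ee_K(\zeta)\le\frac{2\delta}3+\sum_j\mathbb EY_{v^{B_j}}.$$
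By (6), $R=\kappa N/\delta$ suffices. Under (5), inequality (7) shows that $R^2=4\kappa(\kappa+\log(12\kappa N/\delta))$ suffices. ∎

**Lemma A.3.** *Let $P$ be $(\eta,\kappa)$-regular, and put $P_t=\mathbb E_\xi\bigotimes_i(1+t\xi_i)\mu_i$ for $t\in[0,1]$. If $|t-t'|\le\eta^2/8$ and $\delta\in(0,1/2]$, then*
$$P_t(A)\le\delta+e^{R^2}P_{t'}(A)^{1/2},$$
*with $R$ as in Lemma A.2. If $P$ is strongly regular, the bound on $R^2$ in that lemma applies.*

*Proof.* Put $\zeta=2(t'-t)\xi/\eta$. Then $\zeta\in\mathcal U$, and $\zeta$ is $\xi$ times a scalar of absolute value at most one. Under $P$ we have $\mathbb E[v(x)\mid\xi]=\langle\xi,v\rangle$ for $v\in H$. Conditional Jensen's inequality therefore gives (4), and also (5) if $P$ is strongly regular.

**Sampling from $P_{t'}$.** Independently of $\xi$ and of each other, mark the coordinates *frozen*, *active* or *passive* with probabilities $1-\eta$, $\eta/2$ and $\eta/2$. Sample coordinate $i$ with respective $\mu_i$-density
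$$\frac{1+t\xi_i-\eta}{1-\eta},\qquad1+\zeta_i,\qquad1.$$
The weighted average of these densities is $1+t'\xi_i$, so $x\sim P_{t'}$. If the active coordinates had density $1$ instead, we would get $x\sim P_t$.

Run this experiment sequentially, and call its law $\mathbb P$.

1. Draw $\xi$, the frozen set $K_0$ and $x_{K_0}$. Put $n=d-|K_0|$, and draw the number $M\sim\operatorname{Bin}(n,1/2)$ of active coordinates.
2. For $j=0,\dots,M-1$, pick $i$ uniformly among the $n-j$ coordinates outside $K_j$. Draw $x_i$ with density $1+\zeta_i$, and set $K_{j+1}=K_j\cup\{i\}$.
3. Draw the remaining coordinates from $\mu$.

For every integer $a\ge0$,
$$\mathbb E\Big[\prod_{j<M}\Big(1+\frac a{n-j}\Big)\,\Big|\,n\Big]=2^{-n}\sum_{m=0}^n\binom{n+a}m\le2^a.\tag{8}$$
Taking $a=1$ shows that $\mathbb E\sum_{j<M}(n-j)^{-1}\le1$.

**Steering.** Fix $\delta'>0$. Define a second law $\mathbb P'$ by changing step 2 as follows. Let $B_j$ be the section of $A$ at $x_{K_j}$. Before $i$ is drawn, choose $u^j\in\mathcal U$ with
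$$|u^j|\le R,\qquad\langle u^j,v^{B_j}\rangle\ge\Phi_R(v^{B_j})-\delta'.$$
Taking the first such element of a countable dense subset of $\{u\in\mathcal U:|u|\le R\}$ makes this choice measurable. Then draw $i$ uniformly as before, and draw $x_i$ with density $1+\zeta_i+u^j_i$.

We have $\mu(B_{j+1})-\mu(B_j)=v^{B_j}_i(x_i)$. Hence, for $j<M$,
$$\mathbb E'[\mu(B_{j+1})-\mu(B_j)\mid\text{past}]=\frac{\langle\zeta+u^j,v^{B_j}\rangle}{n-j}\ge-\frac{e_{K_j}(\zeta)+\delta'}{n-j}.$$
Under $\mathbb P'$, the number $M$ and the sets $K_j$ are still jointly independent of $\zeta$, and the law of $\zeta$ is unchanged. Also $\mathbb E'\mu(B_0)=P_t(A)$ and $\mathbb E'\mu(B_M)=\mathbb P'(x\in A)$. Summing over $j$ and using Lemma A.2 and (8), we obtain
$$\mathbb P'(x\in A)\ge P_t(A)-\delta-\delta'.\tag{9}$$

**The cost of steering.** The likelihood ratio $\Lambda=d\mathbb P'/d\mathbb P$ is the product over $j<M$ of the factors $1+u^j_i(x_i)/(1+\zeta_i(x_i))$. Under $\mathbb P$, the conditional second moment of the $j$-th factor is
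$$1+\frac1{n-j}\sum_{i\notin K_j}\mathbb E_{\mu_i}\frac{(u^j_i)^2}{1+\zeta_i}\le1+\frac{4R^2}{3(n-j)}.$$
By (8), $\mathbb E\Lambda^2\le2^{\lceil4R^2/3\rceil}\le e^{2R^2}$. Cauchy–Schwarz gives
$$\mathbb P'(x\in A)\le e^{R^2}P_{t'}(A)^{1/2}.$$
Combine this with (9) and let $\delta'\to0$. ∎

*Proof of Theorem 3.1.* Follow the path $Q_t$ from $Q$ to $\mu$, and then the path $P_t$ from $\mu$ to $P$. Use $\ell=2\lceil8/\eta^2\rceil$ steps of length at most $\eta^2/8$. Let $p_0=Q(A),\dots,p_\ell=P(A)$ be the successive probabilities of $A$.

If $p_k\ge q>0$, then Lemma A.3 with $\delta=q/2$ gives
$$p_{k+1}\ge(q/2)^2\exp\big(-2R(q/2,\kappa,D)^2\big)>0.$$
Iterating $\ell$ times proves (a).

For (b), we may assume $Q(A)>0$. Take $q=p_k$ and put $L_k=\log(2/p_k)\ge\log2$. Then
$$L_{k+1}\le\log2+2L_k+C\kappa^2D\big(\log(2\kappa D)+L_k\big)\le(2\kappa D)^CL_k.$$
Thus $L_0\ge\alpha L_\ell$ with $\alpha=(2\kappa D)^{-C/\eta^2}$. This gives $Q(A)\le2(P(A)/2)^\alpha\le2P(A)^\alpha$. ∎

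### A.2 Proof of Proposition 3.2

We show that $P$ is obtained from some distribution $P_0$ by flipping each bit independently with probability $\eta$. Both the channel probabilities and the marginals of $P$ then lie in $[\eta,1-\eta]$, which gives (1).

Put $c=\frac12\exp(-4\beta-e^{4\beta})$, $\theta=ce^{-2\beta}$ and $\eta=\theta/(1+\theta)$. Inverting the channel produces the signed measure of total mass one
$$P_0(x)=\Big(\frac{1-\eta}{1-2\eta}\Big)^d\sum_{S\subseteq[d]}(-\theta)^{|S|}P(x^S),$$
where $x^S$ is $x$ with the bits in $S$ flipped. We must show that $P_0(x)>0$.

Fix $x$. We have
$$\frac{P(x^S)}{P(x)}=\prod_{i\in S}a_i\prod_{\{i,j\}\subseteq S}b_{ij},\qquad a_i=e^{-2x_i(h_i+\sum_{j\ne i}J_{ij}x_j)}\le e^{2\beta},\quad b_{ij}=e^{4J_{ij}x_ix_j}.$$
For $V\subseteq[d]$ and $z\in\mathbb R^V$, let
$$Z_V(z)=\sum_{S\subseteq V}\prod_{i\in S}z_i\prod_{\{i,j\}\subseteq S}b_{ij}.$$
Call $z$ *admissible for $V$* if $|z_i|\le c\prod_{k\notin V}\max\{1,b_{ik}\}$ for all $i\in V$. We prove by induction on $|V|$ that every admissible $z$ satisfies
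$$Z_V(z)>0\qquad\text{and}\qquad\Big|\frac{Z_V(z)}{Z_{V\setminus i}(z)}-1\Big|\le\frac12\quad(i\in V).$$

The case $V=\emptyset$ is trivial. Otherwise fix $i\in V$ and put $W=V\setminus i$. Then
$$\frac{Z_V(z)}{Z_W(z)}-1=z_i\,\frac{Z_W(z')}{Z_W(z)},\qquad z'_j=b_{ij}z_j.$$
Pass from $z$ to $z'$ one coordinate at a time. All intermediate vectors are admissible for $W$. The function $Z_W$ is affine in $z_j$ and equals $Z_{W\setminus j}$ at $z_j=0$. By induction, changing coordinate $j$ multiplies $Z_W$ by a positive factor $(1+b_{ij}r)/(1+r)$ with $|r|\le1/2$. This factor is at most $1+|b_{ij}-1|$.

Now $\sum_j|b_{ij}-1|\le e^{4\beta}$ and $|z_i|\le ce^{4\beta}$. So the last display has absolute value at most $ce^{4\beta}\exp(e^{4\beta})=1/2$. This completes the induction.

The vector $z_i=-\theta a_i$ is admissible for $[d]$, so $P_0(x)>0$. ∎

### A.3 Proof of Theorem 3.3

Write $m(B)=\mathbb E_{y\sim\gamma}[y\mathbf 1_B(y)]$.

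**Lemma A.4.** *Let $z,y$ be independent standard Gaussian vectors. Suppose the sections $A_z$ have VC dimension at most $D$, and let $p=\Pr[(z,y)\in A]$. For every matrix $G$ with $\|G\|_{\rm op}\le1$,*
$$\big|\mathbb E[\mathbf 1_A(z,y)\,z^\top Gy]\big|\le C\sqrt D\,p\log(e/p).$$

*Proof.* Assume $p>0$, and let $q(z)=\gamma(A_z)$. For $j\ge0$, fix a $2^{-j}$-net of the sections of size at most $(C2^j)^D$. Put $B_j(z)=\emptyset$ if $q(z)\le2^{-j}$. Otherwise let $B_j(z)$ be the first net element within $2^{-j}$ of $A_z$. In both cases $\gamma(B_j(z)\triangle A_z)\le2^{-j}$, and $B_0(z)=\emptyset$.

Set $\theta_j(z)=G\big(m(B_{j+1}(z))-m(B_j(z))\big)$. This function has three properties.

- It takes at most $e^{CD(j+1)}$ values.
- Its norm is at most $C2^{-j}\sqrt{j+1}$, by (13).
- It vanishes outside the event $\{q(z)>2^{-j-1}\}$, whose probability we call $\pi_j$.

Moreover, $\sum_j\theta_j(z)=Gm(A_z)$ uniformly in $z$. Applying (12) to $\pm\theta_j$ gives
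$$\big|\mathbb E[\mathbf 1_A\,z^\top Gy]\big|\le\sum_j|\mathbb E\langle z,\theta_j(z)\rangle|\le C\sqrt D\sum_j2^{-j}\pi_j\big(j+1+\log(1/\pi_j)\big).$$
By Jensen's inequality,
$$\sum_j2^{-j}\pi_j(j+1)=\mathbb E\sum_{j:\,2^{-j}<2q(z)}2^{-j}(j+1)\le C\,\mathbb E[q\log(e/q)]\le Cp\log(e/p).$$
Similarly, $\sum_j2^{-j}\pi_j\le4p$. Since $\pi\log(1/\pi)\le\pi\log(1/p)+p$, the remaining sum is at most $4p\log(1/p)+2p$. ∎

*Proof of Theorem 3.3.* Assume $A$ has positive Lebesgue measure, since otherwise both probabilities vanish. Put $\dot\Sigma=\Sigma_Q-\Sigma_P$ and $\Sigma_t=\Sigma_P+t\dot\Sigma\succeq\lambda I$. Let $p(t)$ be the probability of $A$ under $\mathcal N(0,\Sigma_t)$.

Write a sample as $w+\sqrt\lambda\,g$, with independent $w\sim\mathcal N(0,\Sigma_t-\lambda I)$ and $g\sim\gamma$. Let $A^w=\{g:w+\sqrt\lambda\,g\in A\}$. This set has the same cut dimension as $A$, and $\mathbb E_w\gamma(A^w)=p(t)$.

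The density $\varphi_t$ of $\mathcal N(0,\Sigma_t)$ satisfies $\partial_t\varphi_t=\frac12\operatorname{tr}(\dot\Sigma\nabla^2\varphi_t)$. Place the two spatial derivatives on the density of $\sqrt\lambda\,g$. Since $\operatorname{tr}\dot\Sigma=0$, this gives
$$p'(t)=\frac1{2\lambda}\,\mathbb E\big[\mathbf 1_{A^w}(g)\,g^\top\dot\Sigma g\big].$$
The diagonal blocks of $\dot\Sigma$ vanish. So, for a uniformly random $K\subseteq[d]$,
$$g^\top\dot\Sigma g=4\,\mathbb E_K\big[g_K^\top\dot\Sigma_{K,K^c}\,g_{K^c}\big].$$
Therefore
$$|p'(t)|\le2\Gamma\;\mathbb E_{w,K}\sup_{\|G\|_{\rm op}\le1}\big|\mathbb E_g[\mathbf 1_{A^w}(g)\,g_K^\top Gg_{K^c}]\big|.\tag{10}$$
Lemma A.4 and the concavity of $p\log(e/p)$ give
$$|p'|\le C\sqrt D\,\Gamma\,p\log(e/p).$$
The first claim follows because $p\log(e/p)\le1$. The same inequality shows that $\log\log(e/p(t))$ is $C\sqrt D\,\Gamma$-Lipschitz. Hence $\log(e/Q(A))\ge\alpha\log(e/P(A))$, which gives the second claim. ∎

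### A.4 Proof of Theorem 3.4

The next lemma uses the folklore bisection protocol for comparing two numbers.

**Lemma A.5.** *Let $A$ be accepted by an additive tree of depth $s$. Let $\rho$ be a product of probability measures on $\mathcal X_K$ and $\mathcal X_{K^c}$, with $p=\rho(A)>0$. Up to a null set, $A$ is a countable disjoint union of rectangles $X\times Y$ such that*
$$\sum\rho(X\times Y)\log\frac1{\rho(X\times Y)}\le Cp\big(s+\log(1/p)\big).$$

*Proof.* Across the cut, each node of the tree tests an inequality $a(z)\ge b(y)$. We evaluate the tree in rounds, maintaining a rectangle that contains the input.

In one round, let $\theta$ be a median of $a$ under $\rho$ conditioned on the current rectangle. Split the first side according to $a<\theta$, $a=\theta$ or $a>\theta$. Split the second side according to $b\le\theta$ or $b>\theta$. Of the six resulting rectangles, only $\{a<\theta,\ b\le\theta\}$ and $\{a>\theta,\ b>\theta\}$ can leave the test undecided. The two sides are conditionally independent, so these two rectangles have total conditional probability at most $1/2$. Repeat until the test is decided, and then move to the next node.

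The total number $T$ of rounds is stochastically dominated by a sum of $s$ independent geometric variables of parameter $1/2$. So $T$ is almost surely finite, and $\mathbb E(4/3)^T\le2^s$. By (11),
$$\mathbb E[T\mid A]\le C(s+\log(1/p)).$$
The final rectangles are leaves of a tree with branching at most six. By Kraft's inequality, the entropy of the final rectangle conditioned on $A$ is at most $\mathbb E[T\mid A]\log6$. The sum in the statement equals $p$ times this entropy, plus $p\log(1/p)$. ∎

*Proof of Theorem 3.4.* All measures on the interpolation paths are mutually absolutely continuous, so we may assume that $A$ has positive probability throughout. We show that its probability $p(t)$ satisfies
$$|p'|\le c\,p\,(s+\log(1/p)).$$
Here $c=C\Gamma$ on the Gaussian path, and $c=C\kappa/\eta^2$ on each of the paths $P_t$ and $Q_t$. Then $\log(s+\log(1/p))$ is $c$-Lipschitz along each path, so
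$$s+\log\frac1{Q(A)}\ge\alpha\Big(s+\log\frac1{P(A)}\Big)$$
with the stated $\alpha$. This implies the theorem.

**Gaussian pairs.** The set $A^w$ is again accepted by an additive tree of depth $s$. By (13), a rectangle $X\times Y$ contributes at most
$$|m(X)|\,|m(Y)|\le\gamma(X\times Y)\log\frac1{\gamma(X\times Y)}$$
to the inner expectation in (10). Sum over the rectangles of Lemma A.5, and average over $w$ and $K$ using concavity. This gives the differential inequality.

**Strongly regular pairs.** Let $K$ be the frozen set from the proof of Lemma A.3, and let $z$ be the frozen coordinates. Let $\rho_K$ be the law of $z$ given $K$. Draw the other coordinates $y$ from $\mu$, independently of $(\xi,z)$. Then $(z,y)\sim P_t$.

Each coordinate is unfrozen with probability $\eta$. Differentiating $\prod_i(1+t\xi_i)$ therefore gives
$$p'(t)=\frac1\eta\,\mathbb E\Big[\mathbf 1_A(z,y)\sum_{i\notin K}\xi_i(y_i)\Big].$$
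Fix $K$, which is independent of $\xi$, and apply Lemma A.5 to $\rho=\rho_K\otimes\mu_{K^c}$. By (3), a rectangle $X\times Y$ contributes
$$\rho(X\times Y)\;\mathbb E[\langle\xi,w\rangle\mid z\in X],\qquad w=v^Y/\mu(Y),$$
to the expectation.

Put $L=\log(1/\mu(Y))$. For $i\notin K$, the function $1+w_i$ is the density of the $i$-th marginal of $\mu(\cdot\mid Y)$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_i\mathbb E_{\mu_i}\big[(1+w_i)\log(1+w_i)-w_i\big]\le L.$$
The integrand is at least $\frac13\min\{w_i^2,|w_i|\}$. Hence $a_i=w_i\mathbf 1\{w_i\le1\}$ satisfies
$$\sum_i\mathbb Ea_i^2\le3L,\qquad\sum_i\mathbb E|w_i-a_i|\le3L.$$
Let $\bar a_i=(a_i-\mathbb Ea_i)/2$, so that $\|\bar a\|_\infty\le1$ and $|\bar a|^2\le L$. Each $\xi_i$ is centered and bounded by $1/\eta$, so
$$|\langle\xi,w\rangle-2\langle\xi,\bar a\rangle|\le3L/\eta.$$
By (2) and conditional Jensen's inequality, $\log\mathbb Ee^{\pm\langle\xi,\bar a\rangle}\le\kappa(1+L)$. Now (11) yields
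$$\big|\mathbb E[\langle\xi,w\rangle\mid z\in X]\big|\le2\log\frac1{\rho_K(X)}+2\kappa(1+L)+\frac{3L}\eta\le\frac{5\kappa}\eta\Big(1+\log\frac1{\rho(X\times Y)}\Big).$$
Sum over the rectangles, and average over $K$ using concavity. This gives the differential inequality with $c=C\kappa/\eta^2$. The same argument applies to $Q_t$. ∎

### A.5 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The $n$ products of signs are independent. Their mean is $0$ under $P_n$ and $\frac2\pi\arcsin\frac12=\frac13$ under $Q_n$. Hoeffding's inequality gives both probability bounds.

Suppose $\operatorname{cdim}(\mathcal H)=\infty$. Then some $A\in\mathcal H$ has a cut $K$ whose sections shatter $2^n$ points $y^b$, indexed by $b\in\{\pm1\}^n$. For each $a\in\{\pm1\}^n$, choose $z^a$ such that $(z^a,y^b)\in A$ exactly when $\langle a,b\rangle\ge n/6$. Feed the inputs in $K$ with the coordinates of $z^{\operatorname{sgn}x_1}$, and the others with the coordinates of $y^{\operatorname{sgn}x_2}$. This re-embedding of $A$ is $A_n$. Using instead a section that contains none of the $y^b$ gives the empty classifier.

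Finally, $ab=2\operatorname{ReLU}(a+b)-a-b-1$ for $a,b\in\{\pm1\}$. So $n$ hidden units suffice. ∎

*Proof of Proposition 4.2.* Let $\mu$ be uniform on $\{\pm1\}^d$ with $d$ even, and let $S=\sum_ix_i$. The sets below are preimages under $S$ of an interval or of its complement. They therefore have cut dimension at most $2$.

(a) Let $\nu$ be uniform on $A=\{S=0\}$. Its correlation matrix has norm $d/(d-1)\le2$. As $d\to\infty$ we have $\nu(A)=1$ and $\mu(A)\to0$. So the conclusion fails for $A$ with $(P,Q)=(\mu,\nu)$, and for $A^c$ with $(P,Q)=(\nu,\mu)$.

(b) Let $\nu$ be the equal mixture of the two product measures whose coordinates all have mean $\frac12$ or all have mean $-\frac12$. It is $\frac12$-noisy. For $A=\{|S|>d/4\}$ we have $\nu(A)\to1$ and $\mu(A)\to0$. Conclude as in (a).

(c) Fix $T\ge1$ and $d\ge4T^2$. Let $b$ equal $T$ or $-T$ with probability $1/(2T^2)$ each, and $0$ otherwise. Define $Q$ by (1) with $\xi_i(x_i)=bx_i/\sqrt d$. Distinct coordinates have correlation $1/d$, so $Q$ is $(\frac12,2)$-regular. For $A=\{|S|\ge T\sqrt d/2\}$, Hoeffding's inequality gives
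$$Q(A)\ge\frac{1-e^{-T^2/8}}{T^2},\qquad\mu(A)\le2e^{-T^2/8}.$$
Take $P=\mu$ and let $T\to\infty$. ∎

## B Helper Lemmas

**Lemma B.1.** *(a) [Haussler, 1995] Let $\rho$ be a probability measure and $\varepsilon\in(0,1]$. A family of sets of VC dimension at most $D$ contains an $\varepsilon$-net of size at most $(C/\varepsilon)^D$ in the pseudometric $\rho(B\triangle B')$.*

*(b) If $A$ and $B$ have cut dimension at most $D$, then $\operatorname{cdim}(A\triangle B)\le10D$.*

*Proof of (b).* By the Sauer–Shelah lemma, the sets $A_z\triangle B_z$ have at most $(10e)^{2D}<2^{10D}$ traces on any $10D$ points. ∎

**Lemma B.2.** *Let $E$ be an event of probability $\pi>0$. For every integrable random variable $Z$,*
$$\mathbb E[Z\mid E]\le\log\mathbb Ee^Z+\log(1/\pi).\tag{11}$$
*If $g$ is a standard Gaussian vector and $\Theta$ is a finite set of vectors of norm at most $r$, then*
$$\mathbb E\Big[\mathbf 1_E\max_{\theta\in\Theta}\langle g,\theta\rangle\Big]\le\pi r\sqrt{2\log(|\Theta|/\pi)}.\tag{12}$$
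*In particular,*
$$|m(B)|\le\gamma(B)\sqrt{2\log(1/\gamma(B))}.\tag{13}$$

*Proof.* Inequality (11) is Jensen's inequality conditioned on $E$. For (12), apply (11) to $Z=t\max_\theta\langle g,\theta\rangle$, use $\mathbb Ee^Z\le|\Theta|e^{t^2r^2/2}$, and optimize over $t>0$. For (13), let $\Theta$ consist of the unit vector in the direction of $m(B)$. ∎

Write $\|Z\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|Z|/c}\le2\}$, so that $\|Z\|_{L^2}\le2\|Z\|_{\psi_1}$.

**Lemma B.3.** *(a) (Bernstein's inequality.) A sum of independent centered random variables, each bounded by $b$ and with total variance $\sigma^2$, has $\psi_1$-norm at most $C(\sigma+b)$.*

*(b) [van der Vaart and Wellner, 1996, Corollary 2.2.5] Let $(\mathcal G,\operatorname{dist})$ be a finite pseudometric space of diameter at most $r$, with packing number $N(a)$ at scale $a$. If $\|Z_h-Z_{h'}\|_{\psi_1}\le L\operatorname{dist}(h,h')$ for all $h,h'\in\mathcal G$, then*
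$$\Big\|\max_{h,h'\in\mathcal G}|Z_h-Z_{h'}|\Big\|_{\psi_1}\le CL\int_0^r\log(1+N(a))\,da.$$
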